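# Random Weights are Sufficient for Exact Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Bshouty, Cleve, Gavaldà, Kannan, and Tamon that circuits and DNF formulas can be learned exactly, in expected polynomial time, from equivalence queries and an *NP*-oracle. The hypotheses meet the original bounds on size and depth.

Earlier proofs count the concepts consistent with the counterexamples, or sample them almost uniformly. Our learner puts a small random weight on each bit of a description and takes the heaviest consistent description. Its progress is bounded by one injection. The proof needs no approximate counting, uniform generation, hashing, or Chernoff bound.

## 1 Introduction

An *NP*-oracle lets a learner find a circuit that agrees with all the examples it has seen. For exact learning this is not enough, since a teacher may refute exponentially many such circuits one after another. Bshouty, Cleve, Gavaldà, Kannan, and Tamon [BCGKT96, Theorem 7] showed that a randomized learner can overcome this difficulty. Their theorem is the source of their results on subset and superset queries and on the collapse of the polynomial hierarchy to $ZPP^{NP}$.

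Their proof, which builds on Kannan [K93], imitates the halving algorithm. The learner queries a vote of almost uniformly chosen consistent concepts, so that a counterexample is likely to remove a noticeable fraction of the candidates. Most of the work lies in the sampler of Jerrum, Valiant, and Vazirani [JVV86]. It rests on Stockmeyer's approximate counting [S85], which in turn rests on hashing.

The later treatments known to us also measure the set of surviving candidates. Köbler and Watanabe [KW98] obtain the collapse by hashing, and Aaronson [A06] presents the learner in terms of pairwise independent hash functions. Fortnow *et al.* [FIKU08] derive it from a sampling-based algorithm for succinct zero-sum games. Hirsch and Volkovich [HV26] have recently used approximate counting to construct circuits in a related setting.

In this paper we dispense with that measurement. Write descriptions as vectors $c\in\{-1,1\}^m$, choose a random vector $w$ of small integers, and call the consistent description that maximizes $w\cdot c$ the *leader*. An *NP*-oracle finds it by ordinary search. The leader may be very far from uniformly distributed. Nevertheless, along any sequence of counterexamples, the probabilities of refuting the leader add up to less than $9m^2$ (Lemma 1). A vote of independent leaders is likely to force the teacher to add an inverse polynomial amount to this sum (Lemma 2). The theorem follows, and Section 3 contains its entire proof.

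The last two sections are supplements. Section 4 recalls the consequence for subset and superset queries. Section 5 concerns the number of equivalence queries. The theorem asserts only that this number is polynomial, and our polynomial is larger than the one that comes out of the original analysis. We show that a small variation recovers the original count as well.

Several of the techniques have earlier sources.

- The two voting rules and the union bound over all inputs are from [K93, BCGKT96]. Our circuit hypotheses are smaller than stated there, but the factor $O(n/\log n)$ is already mentioned in [A06].
- Optimizing random weights is the device of the isolation lemma [MVV87] and of follow-the-perturbed-leader [KV05]. The closest earlier algorithm is that of Dudík *et al.* [DHLSSV17], who perturb by a random linear function of an encoding of the learner's actions and prove regret bounds.
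- Lemma 1 is a discrete counterpart of the quadratic bound of Beier, Röglin, and Vöcking [BRV07] on the expected number of Pareto optima. Here the two objectives are weight and survival time. Our proof adapts the weight-shifting injection that Ta-Shma [T15] gave for the isolation lemma.

We use none of these results as a black box. What we believe to be new is the observation that a bound like Lemma 1 can replace both the sampler and the halving argument, together with its direct proof.

## 2 The Learning Model

The target is an unknown function $f:\{0,1\}^n\to\{0,1\}$ that has a DNF formula, or a circuit, of size at most $s$. We assume $n\ge2$ and $s\ge1$, and take logarithms to base 2. For now the learner knows $s$. This assumption is removed at the end of Section 3.

An *equivalence query* [A88] presents a hypothesis $h$. The teacher answers "YES" if $h\equiv f$, and otherwise returns a *counterexample*, that is, an $x$ with $h(x)\ne f(x)$. The teacher may choose $x$ with full knowledge of the run so far, including the coins already tossed.

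We encode the formulas, or circuits, of size at most $s$ by a set $C\subseteq\{-1,1\}^m$ of padded descriptions, where $m$ is polynomial in $n$ and $s$. The function described by $c$ is written $f_c$. Testing whether $c\in C$ and evaluating $f_c(x)$ take polynomial time. For a set $I$ of labelled examples, let
$$C_I=\{c\in C:\ f_c(x)=b\text{ for all }(x,b)\in I\}.$$

## 3 Learning with Random Weights and an *NP*-Oracle

In this section we prove the main result, Theorem 3. We begin with the rule for choosing a consistent description.

**Definition:** Let $W=\{-m,\dots,m\}^m$. For $w\in W$ and a nonempty $V\subseteq\{-1,1\}^m$, the *leader* $L(V,w)$ is the lexicographically first $c\in V$ that maximizes the inner product $w\cdot c$.

The question "does some $c\in C_I$ with prefix $u$ satisfy $w\cdot c\ge\tau$?" is in *NP*. With the oracle we can therefore compute $L(C_I,w)$ in polynomial time: find the largest feasible $\tau\in\{-m^2,\dots,m^2\}$, and then fix the bits of $c$ in order.

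**Lemma 1:** *Let $\{-1,1\}^m\supseteq V_1\supseteq\dots\supseteq V_{T+1}$, with $V_T$ nonempty. Then, for $w$ uniform in $W$,*
$$\sum_{t=1}^{T}\Pr_w\big[L(V_t,w)\notin V_{t+1}\big]<9m^2 .$$

**Proof:** Let $P$ be the set of pairs $(t,w)$ with $L(V_t,w)\notin V_{t+1}$, so that the sum equals $|P|/|W|$. We claim that the map
$$(t,w)\longmapsto(w+c,\ w\cdot c),\qquad\text{where }c=L(V_t,w),$$
is injective on $P$.

Suppose that $(t,w)$ and $(t',w')$ in $P$, with leaders $c$ and $c'$, have the same image, and that $t\le t'$. Since $c'\in V_{t'}\subseteq V_t$, we have $w\cdot c'\le w\cdot c$. Therefore
$$w\cdot c\;=\;w'\cdot c'\;=\;(w+c-c')\cdot c'\;\le\;w\cdot c+c\cdot c'-m .$$
Thus $c\cdot c'\ge m$, which forces $c=c'$ and hence $w=w'$. Now $c$ lies in $V_{t'}$ but not in $V_{t+1}$, so $t'=t$. This proves the claim.

Every image lies in $\{-m-1,\dots,m+1\}^m\times\{-m^2,\dots,m^2\}$. Hence
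$$\frac{|P|}{|W|}\le\Big(1+\frac{2}{2m+1}\Big)^m(2m^2+1)<3\cdot3m^2.\qquad\Box$$

Next we combine several leaders into one hypothesis. Only the following property of the voting rule matters.

**Definition:** A boolean function $G(y_1,\dots,y_N)$ has *quorum* $k$ if its output always agrees with at least $k$ of its inputs.

The majority of $2k-1$ variables has quorum $k$. So does the $\wedge$ of $k$ disjoint $\vee$s of $k$ variables each. Indeed, if its output is 1 then every $\vee$ contains a 1, and if its output is 0 then some $\vee$ contains $k$ zeros.

**Lemma 2:** *Let $G(y_1,\dots,y_N)$ have quorum $k$, and let $\delta>0$ satisfy $\binom Nk\delta^k\le2^{-n-1}$. Let $g_1,\dots,g_N$ be independent, identically distributed random boolean functions on $\{0,1\}^n$. Then, with probability at least $\frac12$, $G(g_1,\dots,g_N)$ agrees with $f$ at every $x$ for which $\Pr[g_1(x)\ne f(x)]<\delta$.*

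**Proof:** If the vote is wrong at such an $x$, then some $k$ of the $g_i$ are all wrong at $x$. This has probability at most $\binom Nk\delta^k\le 2^{-n-1}$. There are at most $2^n$ such $x$. $\Box$

**Theorem 3 [BCGKT96]:** *There are randomized algorithms with an NP-oracle that, in expected polynomial time and against every teacher, exactly learn:*

**(a)** *DNF formulas of size $s$, from equivalence queries that are depth-3 $\wedge$-$\vee$-$\wedge$ formulas of size $O(sn^2/\log^2n)$;*

**(b)** *circuits of size $s$, from equivalence queries that are circuits of size $O(sn/\log n+n)$, and in particular of size $O(sn+n\log n)$.*

**Proof:** Let $k=\lceil(n+1)/\log n\rceil$. For (a), let $G$ be the $\wedge$ of $\vee$s above, with $N=k^2$. For (b), let $G$ be the majority, with $N=2k-1$. The learner starts with $I=\emptyset$ and repeats the following round.

1. Choose $w_1,\dots,w_N\in W$ independently and uniformly, and compute $c_i=L(C_I,w_i)$.
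2. Query $h=G(f_{c_1},\dots,f_{c_N})$. On "YES", output $h$ and stop. On a counterexample $x$, add $(x,1-h(x))$ to $I$.

The set $C_I$ always contains a description of $f$, so the leaders exist. Any output is correct.

In (a), an $\vee$ of DNF formulas is again a DNF formula, so $h$ is an $\wedge$-$\vee$-$\wedge$ formula of size $O(sk^2)$. In (b), a binary counter computes the majority with $O(k\log k)=O(n)$ gates, so $h$ has size $O(sk+n)$. These are the stated bounds.

It remains to count the rounds. Put $\delta=1/(nN)$, so that $\binom Nk\delta^k\le n^{-k}\le2^{-n-1}$. Let $V_t$ be the set $C_I$ at the start of round $t$, and let
$$p_t(x)=\Pr_w\big[f_{L(V_t,w)}(x)\ne f(x)\big].$$
Call round $t$ *good* if its hypothesis is correct at every $x$ with $p_t(x)<\delta$. By Lemma 2, each round is good with probability at least $\frac12$, whatever happened before it.

If a good round $t$ receives a counterexample $x$, then
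$$\Pr_w\big[L(V_t,w)\notin V_{t+1}\big]=p_t(x)\ge\delta .$$
Lemma 1 holds for every decreasing sequence of sets, and so for the one produced by any particular run. Hence fewer than $R=9m^2/\delta=9m^2nN$ good rounds receive a counterexample. The learner therefore stops no later than its $R$-th good round.

It follows that the number of rounds is stochastically dominated by the number of tosses of a fair coin needed to obtain $R$ heads. This number has mean $2R$, and $d$-th moment $O(R^d)$ for each fixed $d$. Round $t$ takes time polynomial in $n$, $s$, and $t$, so the expected running time is polynomial. $\Box$

**Remark:** If $s$ is unknown, run the learner with $s=1,2,4,\dots$, moving on whenever the oracle reports that $C_I$ is empty. The bound on the number of rounds holds in every phase, because Lemma 1 allows its last set to be empty. The final value of $s$ is at most twice the size of the target.

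## 4 Learning with Weak Subset and Superset Queries

For completeness we derive the application that opens [BCGKT96], using the reduction given there. A *weak subset query* reports only whether $h\Rightarrow f$, and a *weak superset query* only whether $f\Rightarrow h$. As that reduction requires, a queried circuit may mention additional variables on which $f$ does not depend.

**Corollary 4 [BCGKT96]:** *Circuits and DNF formulas can be learned exactly in expected polynomial time from weak subset and weak superset queries on circuits, with no other oracle.*

**Proof:** We simulate both kinds of question asked in Theorem 3. A circuit $g$ is unsatisfiable exactly when $g\Rightarrow f$ and $f\Rightarrow\neg g$. This supplies the *NP*-oracle.

For a string $u$, let $e_u$ be the conjunction saying that $x$ begins with $u$. Then $h$ agrees with $f$ on all extensions of $u$ exactly when $(h\wedge e_u)\Rightarrow f$ and $f\Rightarrow(h\vee\neg e_u)$. Taking $u$ empty tests equivalence. If the test fails, extending $u$ one bit at a time finds a counterexample. $\Box$

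## 5 Learning with Fewer Equivalence Queries

The learner of Section 3 makes $O(m^2nN)$ equivalence queries in expectation. The analysis in [BCGKT96] gives $O(mn^2/\log n)$ for DNF formulas and $O(m)$ for circuits. These counts are not part of the theorem, but our argument reaches them if the weights are replaced by the random equations of Valiant and Vazirani [VV86]. Again no comparison with the uniform distribution is needed.

**Definition:** Regard descriptions as vectors over $GF(2)$. A random *filter* is a set $H=\{c:Ac=b\}$, where $j$ is uniform in $\{1,\dots,m+1\}$ and then $A\in GF(2)^{j\times m}$ and $b\in GF(2)^j$ are uniform and independent. For a nonempty $V$, draw filters until $|V\cap H|=1$, and let $S(V)$ be the element of $V\cap H$.

**Lemma 5:** *With an NP-oracle, $S(C_I)$ can be generated in expected polynomial time. Moreover, for sets $V_t$ as in Lemma 1,*
$$\sum_{t=1}^T\Pr\big[S(V_t)\notin V_{t+1}\big]\le8(m+1).$$

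**Proof:** Given a nonempty $V$, one of the $m+1$ values of $j$ has $\frac14<|V|2^{-j}\le\frac12$. For this $j$, the filter contains a given vector with probability $2^{-j}$, and two given distinct vectors with probability $2^{-2j}$. So it contains exactly one element of $V$ with probability at least $|V|2^{-j}(1-|V|2^{-j})\ge\frac18$. Thus each draw succeeds with probability at least $1/(8(m+1))$. When $V=C_I$, the oracle can find an element of $V\cap H$ and test whether there is a second. This proves the first assertion.

The same bound gives
$$\Pr\big[S(V_t)\notin V_{t+1}\big]\le8(m+1)\,\Pr_H\big[\,|V_t\cap H|=1\text{ and }V_{t+1}\cap H=\emptyset\,\big].$$
The events on the right are disjoint for different $t$, so their probabilities add up to at most 1. $\Box$

**Corollary 6:** *With an NP-oracle and in expected polynomial time:*

**(a)** *DNF formulas of size $s$ can be learned from an expected $O(mn^2/\log n)$ equivalence queries that are $\wedge$-$\vee$-$\wedge$ formulas of size $O(sn^2/\log^2n)$;*

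**(b)** *circuits of size $s$ can be learned from an expected $O(m)$ equivalence queries that are circuits of size $O(sn+n\log n)$.*

**Proof:** In the proof of Theorem 3, use independent copies of $S(C_I)$ in place of the leaders, and Lemma 5 in place of Lemma 1. The expected number of rounds becomes $O(m/\delta)$, for any $\delta$ allowed by Lemma 2.

For (a), keep $k$ and $G$. Since $\binom{k^2}{k}\le(3k)^k$, we may take $\delta=1/(3kn)$. For (b), let $G$ be the majority of $2n+1$ inputs, which has quorum $n+1$. Since $\binom{2n+1}{n+1}\le4^{n+1}$, we may take $\delta=\frac18$. $\Box$
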